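# Statistical Query Hardness of Multiple Instance Regression on Nearly Independent Gaussian Bags

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiple instance regression (MIR), a training example is a bag of $q$ feature-vectors in $\mathbb R^d$ together with the label of one undisclosed member. Gupta and Saket [2025] learn linear regressors in polynomial time when the members are independent Gaussians and the labeled one is chosen uniformly, and they leave other bag constructions open. We show that, for statistical query (SQ) algorithms, their theorem does not survive a slight loss of independence. For a constant $C$, large $d$ and $2^{C\sqrt{\log d}\log\log d}\le q\le d$, we construct a bag distribution in which every member is exactly $N(\mathbf 0,\mathbf I)$ and two random members are within total variation $q^{-0.99}$ of independent. The distribution is known to the learner and does not depend on the target, and $d+1$ noiseless bags determine the target. Yet learning has SQ complexity $q^{\Omega(\sqrt{\log d}/\log\log d)}$, as does merely detecting that the labels depend on the bags. The exponent is optimal up to the $\log\log d$ factor for detection on bags which, like ours, have independent coordinates. For arbitrarily dependent standard Gaussian members, we show that quasi-polynomial SQ complexity suffices to learn a unit-norm target to constant error with a short list.

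## 1 INTRODUCTION

In supervised regression the learner sees a label for each feature-vector. In *multiple instance regression* (MIR) [Ray and Page, 2001] the feature-vectors, or *instances*, arrive in bags. Each bag carries the label of a single *primary* instance whose identity is withheld. The aim is still to predict the labels of individual instances.

Chauhan et al. [2024] showed that fitting a linear regressor to arbitrary MIR data is NP-hard, even approximately. Gupta and Saket [2025] then gave a polynomial time learner under three assumptions: the instances are Gaussian, the primary instance is uniformly random, and the instances of a bag are independent. They regard independent bags as a fairly difficult case, since such bags offer no correlations to exploit, and they pose more complicated bag constructions as an open direction.

There is reason to hope that independence could be dropped. With a uniform primary instance, averaging the bag-label recovers the average label of the bag, and the same is true of every function of the label. If the bags are formed without reference to the target, nobody is in a position to plant misleading examples.

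**Our Contributions.** We show that this hope fails for statistical query (SQ) algorithms, a class which includes the moment computation underlying the learner of Gupta and Saket. We keep their first two assumptions exactly and weaken the third slightly. Theorem 1.1 exhibits a single bag distribution on which linear MIR is identifiable from $d+1$ bags but has no SQ algorithm of complexity $\mathrm{poly}(d,q)$. The exponent of the bag-size $q$ must grow almost like $\sqrt{\log d}$.

Theorem 1.2 limits how much worse the situation can be. Our bags have independent coordinates, and for detection on such bags $\sqrt{\log d}$ is the true exponent, up to a factor $\log\log d$. For general Gaussian bags and constant error, the exponent for learning with a short list is $O(\log d)$.

**Previous Related Work.** In multiple instance classification, independent bags reduce to learning with label noise [Blum and Kalai, 1998], whereas learning rectangles from arbitrary bags is as hard as learning DNF formulas [Auer et al., 1998]. That hardness result, like the one of Chauhan et al. [2024], uses worst-case feature-vectors. More recently, Levien [2026] studied EM iterations for a softmax model of MIR, and Applebaum et al. [2026] gave guarantees for overlapping bags cut from a stream of independent instances. We know of no earlier superpolynomial lower bound for linear MIR with Gaussian instances and a uniform primary instance.

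The closest lower bound concerns list-decodable linear regression [Karmalkar et al., 2019, Raghavendra and Yau, 2020]. Pairing the bag-label with a random instance gives such a problem, with a $1/q$ fraction of inliers. Diakonikolas et al. [2021] prove an SQ lower bound of the form $d^{\Omega(\sqrt q)}$ for list-decodable regression with small label noise, using the moment matching method of Diakonikolas et al. [2017]. Their outliers are built around the target and have heavier-tailed labels than the inliers. Neither is possible here, and Theorem 1.2(b) shows that a bound of that strength is false for bags. For noiseless regression with outliers that are oblivious to the features, Diakonikolas et al. [2025] prove a polynomial SQ gap.

Our construction borrows from variance reduction. Coupling variables so that their sum is constant goes back to antithetic variates [Hammersley and Morton, 1956], and balanced sampling [Deville and Tillé, 2004] controls several sums while preserving marginals. Combining one-dimensional rules through codes, and stratifying at nested scales, are the ideas behind randomized orthogonal arrays and scrambled nets [Owen, 1992, 1995] and the cubature formulas of Kuperberg [2006]. Our SQ argument is a version of the correlation method [Blum et al., 1994, Feldman et al., 2017].

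### 1.1 PROBLEM DEFINITION

A *bag* is a $q\times d$ matrix $B$ whose rows $\mathbf x_1,\dots,\mathbf x_q$ are its instances. We let the learner see the order of the rows. This only strengthens the lower bound, and our upper bounds do not use the order.

**Bag Distribution.** A distribution $\mathcal B$ over bags is *Gaussian* if every row has law $N(\mathbf 0,\mathbf I)$. It has *independent coordinates* if the $d$ columns of $B$ are independent. For a target $\mathbf r\in\mathbb R^d$, let $P_{\mathbf r}$ be the law of $(B,y)$, where $B\sim\mathcal B$ and $y=\mathbf r^{\mathsf T}\mathbf x_J$ for an independent uniform $J\in[q]$. Let $P_\emptyset$ be the law in which $y\sim N(0,1)$ is independent of $B$. A vector $\mathbf v$ is *consistent* with $(B,y)$ if $y=\mathbf v^{\mathsf T}\mathbf x_j$ for some $j$.

**Statistical Queries.** An SQ algorithm [Kearns, 1998] adaptively submits measurable functions $\psi(B,y)\in[-1,1]$ and receives their expectations up to an additive tolerance. It has *complexity* $\Lambda$ if it makes at most $\Lambda$ queries of tolerance $1/\Lambda$. Its other computation is unrestricted.

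We consider two tasks. Each must be solved with probability at least $2/3$, for every unit vector $\mathbf r$ and all valid answers to the queries.

- *Detection:* decide whether the data follow $P_\emptyset$ or $P_{\mathbf r}$, with $\mathbf r$ unknown.
- *Learning to error $\varepsilon$ with list size $k$:* given $P_{\mathbf r}$, output at most $k$ hypotheses, one of which, $h$, satisfies $\mathbb E_{\mathbf x\sim N(\mathbf 0,\mathbf I)}(h(\mathbf x)-\mathbf r^{\mathsf T}\mathbf x)^2\le\varepsilon$.

List size $1$ is ordinary PAC learning. Lists are needed in general because the bag $\{\mathbf x,-\mathbf x\}$ cannot separate $\mathbf r$ from $-\mathbf r$.

### 1.2 OUR RESULTS

**Theorem 1.1.** *For every $\kappa\in(0,1)$ there are $c,C>0$ such that the following holds for all large enough $d$ and all integers $q$ with $2^{C\sqrt{\log d}\log\log d}\le q\le d$. Let*
$$\Lambda=q^{\,c\sqrt{\log d}/\log\log d}.$$
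*There is a Gaussian bag distribution $\mathcal B$ with independent coordinates and bag-size $q$ such that:*

*(a) For each $k\le q$, the joint law of $k$ instances drawn uniformly without replacement from a random bag is within total variation $k^2q^{\kappa-1}$ of that of $k$ independent $N(\mathbf 0,\mathbf I)$ vectors.*

*(b) For each $\mathbf r$, almost surely $\mathbf r$ is the only vector consistent with $d+1$ independent samples from $P_{\mathbf r}$.*

*(c) No SQ algorithm of complexity $\Lambda$ solves detection, or learns to error $1/4$ with list size $\Lambda$. This holds even if the algorithm knows $\mathcal B$ and may output non-linear hypotheses.*

**Theorem 1.2.** *Let $d,q\ge2$, and let $\mathcal B$ be a Gaussian bag distribution, not necessarily known to the algorithm.*

*(a) If $\mathcal B$ has independent coordinates and $q\le d$, then detection has SQ complexity at most $\mathrm{poly}(d)\cdot q^{O(\sqrt{\log d})}$.*

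*(b) For any $\mathcal B$ and $\varepsilon\in(0,1]$, learning to error $\varepsilon$ with a list of at most $5q^2$ linear regressors has SQ complexity at most $q^{O((\log d)/\varepsilon)}$.*

**Discussion of Our Results.** Let $\boldsymbol\Gamma=\mathbb E[\mathbf x_J\mathbf x_{J'}^{\mathsf T}]$ for a uniformly random pair $J\ne J'$. Then
$$\mathbb E_{P_{\mathbf r}}\Big[y\sum_j\mathbf x_j\Big]=(\mathbf I+(q-1)\boldsymbol\Gamma)\,\mathbf r .$$
By the normal equations, Algorithm 1 of Gupta and Saket outputs the sample version of the left side. It therefore needs only $\boldsymbol\Gamma=\mathbf 0$. After a matrix inversion it gives polynomial SQ complexity for any known $\boldsymbol\Gamma$ with $\|\boldsymbol\Gamma\|\le0.99/(q-1)$. For our bags, $\mathbf I+(q-1)\boldsymbol\Gamma$ is diagonal with nonnegative entries that are $o(1)$, by (8) below. Hence $\|\boldsymbol\Gamma\|\le1/(q-1)$, and the constant $0.99$ cannot be replaced by $1$.

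The two theorems also locate the bag-size at which hardness begins. With independent coordinates, detection always has polynomial SQ complexity when $\log q=O(\sqrt{\log d})$. It can be superpolynomial once $\log q=\omega(\sqrt{\log d}\log\log d)$.

Both theorems concern SQ complexity. The lower bound is unconditional, but it does not cover algorithms outside this model, such as lattice reduction. Theorem 1.2(b) bounds queries and tolerance, and makes no claim about running time.

### 1.3 OUR TECHNIQUES

**Theorem 1.1.** A uniformly chosen label reveals only averages over the bag. We make the bag an extremely accurate integration rule for the Gaussian measure, so that these averages hardly depend on the target. An exact rule for all polynomials of degree $w$ needs $d^{\Omega(w)}$ points, which would give only polynomial hardness in $q$. We need a far smaller rule.

We split the coordinates into $s=d^{o(1)}$ blocks, and let the target use one random coordinate from each block. Two such targets share more than $w$ coordinates with probability $d^{-\Omega(w)}$. If they share at most $w$, the shared coordinates carry a small part of their norm, and the contribution of degrees above $t$ is damped by $s^{-\Omega(t)}$. So it suffices to integrate the polynomials of degree at most $t$ in at most $w$ coordinates *from distinct blocks*. Coordinates in the same block never have to be balanced against one another. This lets us use only $s^{O(w)}(\log d)^{O(t\log w)}$ points.

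The basic ingredient is a coupling of exactly Gaussian variables whose empirical moments are exponentially close to constant. Most of the variables are drawn independently. The rest are used in rounds, each of which halves the remaining error. Every correction changes a density linearly in an error of mean zero, so the marginals are undisturbed.

**Theorem 1.2.** The average of a nonnegative function over a bag is at least $1/q$ times each of its terms, so the bag cannot cancel everything. Applying this to an exponential function gives a signal in degree $O((\log q)/\varepsilon)$. With independent coordinates, either the target has a large coordinate, which can be detected by itself, or it has many small ones, which a bag of size $q$ cannot balance simultaneously.

## 2 PRELIMINARIES

We write $\log$ for the logarithm to base $2$ and $\gamma$ for $N(0,1)$. For random variables, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are the $L^p$ norm and the $L^2$ inner product. For a function $\varphi$ on $\mathbb R^d$, let $\overline\varphi=\frac1q\sum_j\varphi(\mathbf x_j)$ be its bag average. For a Gaussian bag distribution, the triangle inequality gives
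$$\|\overline\varphi\|_p\le\|\varphi\|_{L^p(N(\mathbf 0,\mathbf I))}.\tag{1}$$

**Hermite polynomials** (see O'Donnell [2014, Chapter 11]). Let $h_\ell$ be the orthonormal Hermite polynomials for $\gamma$, and let $h_\alpha(\mathbf x)=\prod_ih_{\alpha_i}(x_i)$ for a multi-index $\alpha$. We have $\|h_\alpha\|_4\le3^{|\alpha|/2}$. If $z,z'$ are jointly Gaussian, standard and $\rho$-correlated, then $\mathbb E\,h_\ell(z)h_\ell(z')=\rho^\ell$. For a unit vector $\mathbf r$, put $H_\ell(\mathbf r)=\overline{h_\ell(\mathbf r^{\mathsf T}\mathbf x)}$. Then
$$\mathbb E_{P_{\mathbf r}}[h_\ell(y)\mid B]=H_\ell(\mathbf r)=\sum_{|\alpha|=\ell}c_\alpha(\mathbf r)\,\overline{h_\alpha},\qquad c_\alpha(\mathbf r)=\sqrt{\ell!/\alpha!}\;\mathbf r^\alpha.\tag{2}$$
The sum of $c_\alpha(\mathbf r)^2$ over those $\alpha$ supported in $A\subseteq[d]$ is $\|\mathbf r_A\|^{2\ell}$, where $\mathbf r_A$ is the restriction of $\mathbf r$ to $A$. Cramér's inequality gives $|h_\ell|\le2$ on $[-1,1]$ [Abramowitz and Stegun, 1964, 22.14.17].

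**Legendre polynomials.** The Legendre polynomials $L_\ell$ are orthogonal on $[-1,1]$, with $\frac12\int_{-1}^1L_\ell^2=1/(2\ell+1)$. On this interval $|L_\ell|\le1$, so Markov's polynomial inequality gives $|L_\ell'|\le\ell^2$ and $|L_\ell''|\le\ell^4$. Laplace's integral formula gives $|L_\ell(z)|\le(1+2|z|)^\ell$ for all real $z$.

**Moments of sums.** For iid $Y_1,\dots,Y_k$ and $p\ge2$, symmetrization and Khintchine's inequality give
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_p\le2\sqrt{pk}\,\|Y_1\|_p.\tag{3}$$

We also use the existence of small spherical designs.

**Theorem 2.1** (Bondarenko et al. [2013]). *For each $t\ge1$ there is a set of $O(t^2)$ points on the unit sphere $S^2\subset\mathbb R^3$ over which every polynomial of degree at most $t$ has the same average as over $S^2$.*

## 3 BALANCED GAUSSIAN BAGS

Fix $b\in\{2,3\}$ and integers $1\le t\le K$ with $K\ge2$. Let $M=K^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

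**Lemma 3.1.** *Let $\mathcal P_1,\dots,\mathcal P_t$ be partitions of a finite set $U$, each refining the next. Suppose the size of every part of $\mathcal P_\ell$ is a power of $b$ and is at least $M^\ell$. Then there is a random vector $(Z_u)_{u\in U}$ such that every $Z_u$ has law exactly $\gamma$ and*
$$\Big\|\frac1{|S|}\sum_{u\in S}h_\ell(Z_u)\Big\|_2\le3K2^{-K}\qquad\text{for all }\ell\in[t],\ S\in\mathcal P_\ell.$$

The proof is in Section 3.1. We first use the lemma to build bags.

Partition $[d]$ into $s$ blocks, each of size at least $n=\lfloor d/s\rfloor$, and let $a(i)\in[s]$ be the block of coordinate $i$. Let $w=2^G$ with $G\ge1$. Call a multi-index $\alpha$ *admissible* if $1\le|\alpha|\le t$ and its support consists of at most $w$ coordinates, all in distinct blocks.

**Construction 1: A balanced bag in base $b$.**

1. For $g\in[G]$, let $p_g$ be the least power of $b$ that is at least $\max\{s,M^{2t/2^g}\}$. Choose distinct points $\omega_{g,1},\dots,\omega_{g,s}$ in the field $\mathbb F_{p_g}$. Put $U=\prod_{g}\mathbb F_{p_g}$.
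2. For $\ell\in[t]$, let $g(\ell)$ be the largest $g\in[G]$ with $2^g\ell\le2t$. Two elements of $U$ lie in the same part of $\mathcal P_\ell$ if they agree in all components $g<g(\ell)$.
3. Draw independent copies $Z^{(1)},\dots,Z^{(d)}$ of the vector from Lemma 3.1.
4. The bag has one instance for each tuple $f=(f_1,\dots,f_G)$, where $f_g$ is a polynomial over $\mathbb F_{p_g}$ of degree less than $2^g$. Writing $u_a(f)=(f_g(\omega_{g,a}))_{g\in[G]}\in U$, the $i$-th coordinate of this instance is $Z^{(i)}_{u_{a(i)}(f)}$.

Lemma 3.1 applies in Step 3. Indeed, $g(\ell)$ is non-increasing, so the partitions are nested, and the size of a part of $\mathcal P_\ell$ is a power of $b$ that is at least $p_{g(\ell)}\ge M^\ell$.

**Lemma 3.2.** *Construction 1 is a Gaussian bag distribution with independent coordinates. Its bag-size $q_b$ is a power of $b$ with $q_b\le(3s)^{2w}M^{2tG}$, and $\|\overline{h_\alpha}\|_2\le3K2^{-K}$ for every admissible $\alpha$.*

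*Proof.* The columns are independent and all entries have law $\gamma$, so every row is $N(\mathbf 0,\mathbf I)$. The size bound follows from $q_b=\prod_gp_g^{2^g}$ and $p_g\le3sM^{2t/2^g}$.

Let $\alpha$ be admissible with support size $k$, and let $\ell=\alpha_{i_0}$ be its smallest nonzero entry. Then $k\ell\le t$. We claim that $2^{g(\ell)}\ge k$. If $g(\ell)=G$, this holds because $k\le w$. Otherwise maximality gives $2^{g(\ell)}>t/\ell\ge k$.

Take $f$ uniformly at random. Its components are independent, and for each $g\ge g(\ell)$ the values of $f_g$ at any $k$ distinct points are independent and uniform. Let $S(f)$ be the part of $\mathcal P_\ell$ containing $u_{a(i_0)}(f)$. It follows that $u_{a(i_0)}(f)$ is uniform on $S(f)$, conditionally on $S(f)$ and on the indices $u_{a(i)}(f)$ of the other coordinates in the support. Hence
$$\overline{h_\alpha}=\mathbb E_f\Bigg[\Big(\frac1{|S(f)|}\sum_{u\in S(f)}h_\ell(Z_u^{(i_0)})\Big)\prod_{i\ne i_0}h_{\alpha_i}\big(Z^{(i)}_{u_{a(i)}(f)}\big)\Bigg].$$
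For fixed $f$ the factors are independent. The first has $L^2$ norm at most $3K2^{-K}$ and the others have norm $1$. The triangle inequality finishes the proof. □

### 3.1 PROOF OF LEMMA 3.1

Put $\delta=1/(6t^2)$. We begin with a short random list that approximately supplies any small requested Legendre moments.

**Lemma 3.3.** *There is an integer $n_0=O(t^8)$ with the following property. For every request $\mathbf e\in\mathbb R^t$ with $\|\mathbf e\|_\infty\le\delta$, there is a random list $W_1,\dots,W_{n_0}\in[-1,1]$ such that:*

*(i) a uniformly chosen entry has density $(1+\phi)/2$, where $\phi=\sum_{\ell=1}^t(2\ell+1)e_\ell L_\ell$;*

*(ii) for each $\ell\in[t]$, the residual $\xi_\ell=\frac1{n_0}\sum_iL_\ell(W_i)-e_\ell$ has mean zero and always satisfies $|\xi_\ell|\le\|\mathbf e\|_\infty/2$.*

*Proof.* Project the points of Theorem 2.1 onto a uniformly random direction. By Archimedes' theorem each projection is uniform on $[-1,1]$. For every direction, the projected points average polynomials of degree at most $t$ exactly as the uniform law does.

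Divide $[-1,1]$ into $48t^6$ equal intervals and place an affine copy of the projected points in each. Call the resulting list $V_1,\dots,V_{n_0}$. A uniformly chosen entry is uniform on $[-1,1]$, and $\sum_iL_\ell(V_i)=0$ for all $\ell\in[t]$.

Let $\phi_*=\max_{[-1,1]}|\phi|$, so that $\phi_*\le3t^2\|\mathbf e\|_\infty\le1/2$. The map $z\mapsto z+\int_{-1}^z\phi$ is an increasing bijection of $[-1,1]$. Let $T$ be its inverse and set $W_i=T(V_i)$. This gives (i). Since $\frac12\int L_\ell(1+\phi)=e_\ell$, it also gives $\mathbb E\xi_\ell=0$.

We have $|T(v)-v|\le2\phi_*$ and $|T'-1|\le2\phi_*$. Therefore $\chi=L_\ell\circ T-L_\ell$ satisfies
$$|\chi'|\le2\phi_*(t^2+t^4)\le12t^6\|\mathbf e\|_\infty .$$
Now $\xi_\ell=\frac1{n_0}\sum_i\chi(V_i)-\frac12\int_{-1}^1\chi$. The intervals have length $1/(24t^6)$ and receive equally many points, so $|\xi_\ell|\le\|\mathbf e\|_\infty/2$. □

*Proof (of Lemma 3.1).* Let $N$ be the least power of $b$ with $N\ge4Kn_0$. Then $N\le12Kn_0\le M$, so every part of $\mathcal P_1$ can be split into *cells* of size $N$.

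Put $\tau=Kn_0/N\le1/4$. The Gaussian density exceeds $1/8$ on $[-1,1]$, so
$$\gamma=(1-\tau)\,\nu+\tau\,\mathrm{Unif}[-1,1]\tag{4}$$
for a probability measure $\nu\le\frac43\gamma$. Each cell will receive $(1-\tau)N$ *free* values, drawn independently from $\nu$, and $K$ lists from Lemma 3.3.

**The initial error.** For $\ell\in[t]$ and $S\in\mathcal P_\ell$, define
$$e_{\ell,S}=\frac N{n_0|S|}\sum_{z}\big(L_\ell(z)-\mathbb E_\nu L_\ell\big),$$
where $z$ runs over the free values of the cells in $S$. A standard Gaussian has $L^p$ norm at most $\sqrt p$, so
$$\|L_\ell\|_{L^{2K}(\nu)}\le2(3\sqrt{2K\ell})^\ell\le2(5K)^\ell.$$
Using (3) and $|S|\ge M^\ell$, and taking $C_0$ large enough, we obtain
$$\|e_{\ell,S}\|_{2K}\le70K^{3/2}\big(5K/\sqrt M\big)^\ell\le\delta/4.$$
Consequently
$$\mathbb E\big[e_{\ell,S}^2\mathbf 1\{|e_{\ell,S}|>\delta/2\}\big]\le(\delta/2)^2\,\mathbb E(2|e_{\ell,S}|/\delta)^{2K}\le4^{-K}.$$
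Let $e^{(0)}_{\ell,S}$ be $e_{\ell,S}\mathbf 1\{|e_{\ell,S}|\le\delta/2\}$ minus its expectation. Since $e_{\ell,S}$ has mean zero,
$$\mathbb Ee^{(0)}_{\ell,S}=0,\qquad|e^{(0)}_{\ell,S}|\le\delta,\qquad\|e_{\ell,S}-e^{(0)}_{\ell,S}\|_2\le2^{-K}.\tag{5}$$

**The corrections.** In round $k=1,\dots,K$, every cell draws a list from Lemma 3.3 using fresh randomness. The $\ell$-th entry of its request is $-e^{(k-1)}_{\ell,S}$, where $S$ is the part of $\mathcal P_\ell$ containing the cell. Let $e^{(k)}_{\ell,S}$ be the average of the resulting residuals $\xi_\ell$ over the cells in $S$. By induction and Lemma 3.3(ii), all requests are allowed and
$$\mathbb Ee^{(k)}_{\ell,S}=0,\qquad|e^{(k)}_{\ell,S}|\le2^{-k}\delta.\tag{6}$$
Finally, assign the $N$ values of each cell to its $N$ elements in a uniformly random order. This defines $(Z_u)$.

**The marginals.** The density in Lemma 3.3(i) is an affine function of the request, and every request has mean zero. Unconditionally, therefore, a uniformly chosen entry of any list is uniform on $[-1,1]$. By (4), each $Z_u$ has law $\gamma$.

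**The moments.** The lists of round $k$ contribute $\frac{n_0|S|}N(e^{(k)}_{\ell,S}-e^{(k-1)}_{\ell,S})$ to $\sum_{u\in S}L_\ell(Z_u)$. Also $(1-\tau)\mathbb E_\nu L_\ell=\mathbb E_\gamma L_\ell$ by (4). The sum telescopes:
$$\frac1{|S|}\sum_{u\in S}L_\ell(Z_u)-\mathbb E_\gamma L_\ell=\frac{n_0}N\big(e_{\ell,S}-e^{(0)}_{\ell,S}+e^{(K)}_{\ell,S}\big).$$
By (5) and (6), this has $L^2$ norm at most $2^{-K}/(2K)$. The same bound holds on $S$ with $L_k$ in place of $L_\ell$ for every $k\in[\ell]$, because $S$ is a union of parts of $\mathcal P_k$.

Since $\mathbb E_\gamma h_\ell=0$, we can write $h_\ell=\sum_{k=1}^\ell b_k(L_k-\mathbb E_\gamma L_k)$, where $b_k=\frac{2k+1}2\int_{-1}^1h_\ell L_k$. Cramér's inequality gives $|b_k|\le2(2k+1)$, so $\sum_k|b_k|\le6t^2\le6K^2$. The lemma follows. □

## 4 PROOF OF THEOREM 1.1

**Parameters.** Let $D=\log d$, $R=\sqrt D\log D$ and $c_1=\kappa/(8+16C_0)$. Take $C=2/c_1$ and $c=c_1/20$. Let $w=2^G$ be the largest power of two not exceeding $c_1(\log q)/R$, and set
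$$s=\lceil2^R\rceil,\qquad t=\lceil wD/R\rceil,\qquad K=\lceil wD\rceil,\qquad\eta=4K2^{-K}.$$
The range of $q$ gives $2\le w\le\sqrt D/\log D$. Since $w\ge c_1(\log q)/(2R)$, we have $\Lambda\le d^{w/10}$.

For large $d$ we have $t\le2wD/R\le D$, $t\le K\le D^2$, $t\log w\le w\sqrt D$ and $s=d^{o(1)}$. Hence
$$\frac sn\le d^{-1/2},\qquad2(w+2t)\le\sqrt s,\qquad s^t\ge d^w,\qquad tw^t\eta^2\le d^{-w}.\tag{7}$$
By Lemma 3.2, for both $b=2$ and $b=3$,
$$\log q_b\le2w\log(3s)+2tG\log M\le4wR+\frac{8C_0wD\log^2D}{R}=(4+8C_0)wR\le\frac\kappa2\log q.$$

**The bag distribution.** The sizes $q_2$ and $q_3$ are coprime and $q_2q_3\le q$. Thus $q$ is a nonnegative integer combination of them. Stack the corresponding numbers of independent *sub-bags* from Construction 1, all using the same blocks, to obtain a bag $B_0$ of size $q$. By the triangle inequality, the bound of Lemma 3.2 on $\overline{h_\alpha}$ also holds for $B_0$.

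Let $\mathcal B$ be the law of $\sqrt{1-\zeta}\,B_0+\sqrt\zeta\,B_1$, where $B_1$ is an independent matrix of iid standard Gaussians. This perturbation preserves the Gaussian rows, the independence of the columns and the independence of the sub-bags. It also gives the bag a density on $\mathbb R^{q\times d}$. It moves each $h_\alpha(\mathbf x_j)$ by $(2-2(1-\zeta)^{|\alpha|/2})^{1/2}$ in $L^2$, so for small enough $\zeta>0$,
$$\|\overline{h_\alpha}\|_2\le\eta\quad\text{for every admissible }\alpha.\tag{8}$$

*Proof (of Theorem 1.1(a)).* Two distinct random rows lie in the same sub-bag with probability at most $\max\{q_2,q_3\}/q\le q^{\kappa-1}$. Rows from different sub-bags are independent. Take a union bound over pairs. □

*Proof (of Theorem 1.1(b)).* Fix the primary indices $J_1,\dots,J_{d+1}$, and fix the indices $j_1,\dots,j_{d+1}$ at which a vector $\mathbf v$ is to match the labels. There are finitely many choices. Almost surely any $d$ of the rows indexed by the $j_i$ are linearly independent.

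If $\mathbf r=\mathbf 0$, or if $j_i=J_i$ for all $i$, this forces $\mathbf v=\mathbf r$. Otherwise choose $i$ with $j_i\ne J_i$. The other $d$ bags determine $\mathbf v$. The remaining condition $\mathbf v^{\mathsf T}\mathbf x_{j_i}=\mathbf r^{\mathsf T}\mathbf x_{J_i}$ is a nontrivial linear equation in the entries of the $i$-th bag, and so it holds with probability zero. □

**A random target.** Choose a set $I$ consisting of one uniformly random coordinate from each block. Given $I$, let $\mathbf r$ be a uniformly random unit vector supported on $I$. Let $(I',\mathbf r')$ be an independent copy and put $A=I\cap I'$. By (7),
$$\Pr[|A|>w]\le\binom swn^{-w}\le d^{-w/2}.\tag{9}$$
Given $I,I'$ with $|A|=k\in[w]$, the variables $Y=\|\mathbf r_A\|^2$ and $\|\mathbf r'_A\|^2$ are independent with law $\mathrm{Beta}(k/2,(s-k)/2)$. Evaluating Beta integrals and using (7) gives
$$\mathbb EY^t=\prod_{i=0}^{t-1}\frac{k+2i}{s+2i}\le2^{-t}d^{-w/2},\qquad\sum_{\ell>t}\mathbb EY^\ell=\mathbb E\frac{Y^{t+1}}{1-Y}=\frac{k+2t}{s-k-2}\,\mathbb EY^t\le d^{-w/2}.\tag{10}$$

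**Lemma 4.1.** *Let $\sigma(\mathbf r)\in[-1,1]$ be measurable, and define the functions of the bag $F_\ell=\mathbb E_{\mathbf r}[\sigma(\mathbf r)H_\ell(\mathbf r)]$. Then $\sum_{\ell\ge1}\|F_\ell\|_2^2\le6d^{-w/2}$.*

*Proof.* Let $F_{\ell,I}=\mathbb E_{\mathbf r}[\sigma(\mathbf r)H_\ell(\mathbf r)\mid I]$ and $Q(I,I')=\sum_{\ell\ge1}|\langle F_{\ell,I},F_{\ell,I'}\rangle|$. It suffices to bound $\mathbb E\,Q(I,I')$.

We first give a bound valid for all pairs. Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^s$. The function $F_{\ell,I}$ is the bag average of $\mathbb E_{\mathbf r}[\sigma(\mathbf r)h_\ell(\mathbf r^{\mathsf T}\mathbf x)\mid I]$, so (1) gives $\|F_{\ell,I}\|_2^2\le\mathbb E|\rho|^\ell$. Therefore
$$\sum_{\ell\ge1}\|F_{\ell,I}\|_2^2\le\mathbb E\frac2{1-\rho^2}=\frac{2(s-2)}{s-3}\le4.$$
By Cauchy–Schwarz, $Q(I,I')\le4$.

Now suppose $|A|\le w$. Since the columns are independent, $H_\ell(\mathbf r)$ and $H_\ell(\mathbf r')$ are conditionally independent given the columns in $A$. By (2), the conditional expectation of $H_\ell(\mathbf r)$ is
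$$H^A_\ell(\mathbf r)=\sum_{|\alpha|=\ell,\ \mathrm{supp}\,\alpha\subseteq A}c_\alpha(\mathbf r)\,\overline{h_\alpha}.$$
Thus $\langle H_\ell(\mathbf r),H_\ell(\mathbf r')\rangle=\langle H^A_\ell(\mathbf r),H^A_\ell(\mathbf r')\rangle$, which vanishes if $A$ is empty. For nonempty $A$ we treat low and high degrees separately.

For $\ell\le t$, the sum defining $H^A_\ell(\mathbf r)$ has at most $w^t$ terms, all admissible. By (8) and Cauchy–Schwarz, $\|H^A_\ell(\mathbf r)\|_2\le w^{t/2}\eta$.

For $\ell>t$, (1) gives $\|H^A_\ell(\mathbf r)\|_2\le\|\mathbf r_A\|^\ell$. Hence $|\langle F_{\ell,I},F_{\ell,I'}\rangle|\le(\mathbb EY^{\ell/2})^2\le\mathbb EY^\ell$.

By (7) and (10), $Q(I,I')\le tw^t\eta^2+d^{-w/2}\le2d^{-w/2}$ whenever $|A|\le w$. By (9), the remaining pairs contribute at most $4d^{-w/2}$ to the expectation. □

**Lemma 4.2.** *For every query $\psi$, we have $\mathbb E_{\mathbf r}\big|\mathbb E_{P_{\mathbf r}}\psi-\mathbb E_{P_\emptyset}\psi\big|\le3d^{-w/4}$.*

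*Proof.* Let $\sigma(\mathbf r)$ be the sign of the difference. The left side equals $\int\psi\,d\mu$ for the signed measure $\mu=\mathbb E_{\mathbf r}[\sigma(\mathbf r)(P_{\mathbf r}-P_\emptyset)]$. Each $P_{\mathbf r}$ is singular with respect to $P_\emptyset$, but we show that $\mu$ has a density.

By Lemma 4.1, the series $F(B,y)=\sum_{\ell\ge1}F_\ell(B)h_\ell(y)$ converges in $L^2(P_\emptyset)$, and $\|F\|_2\le3d^{-w/4}$. Take bounded functions $\varphi(B)$ and $\chi(y)$, with Hermite expansion $\chi=\sum_{\ell\ge0}\hat\chi_\ell h_\ell$. Under every $P_{\mathbf r}$ the label has law $\gamma$. By (2),
$$\mathbb E_{P_{\mathbf r}}[\varphi\chi]=\sum_{\ell\ge0}\hat\chi_\ell\langle\varphi,H_\ell(\mathbf r)\rangle,$$
with convergence uniform in $\mathbf r$. The term $\ell=0$ is $\mathbb E_{P_\emptyset}[\varphi\chi]$. Averaging against $\sigma$ gives
$$\int\varphi\chi\,d\mu=\sum_{\ell\ge1}\hat\chi_\ell\langle\varphi,F_\ell\rangle=\mathbb E_{P_\emptyset}[F\varphi\chi].$$
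A finite signed measure is determined by its values on product sets, so $d\mu=F\,dP_\emptyset$. Hence $\int\psi\,d\mu\le\|F\|_2$. □

*Proof (of Theorem 1.1(c)).* Run the algorithm, answering each query with its exact expectation under $P_\emptyset$. The resulting queries and output are independent of the random target $\mathbf r$. By Lemma 4.2, Markov's inequality and a union bound, all the answers are also valid for $P_{\mathbf r}$, except with probability
$$3\Lambda^2d^{-w/4}\le3d^{-w/20}=o(1).$$
An oracle for $P_{\mathbf r}$ that gives these answers whenever they are valid therefore produces the same output with probability $1-o(1)$.

A detection algorithm must output "$P_\emptyset$" on this run with probability at least $2/3$. It thus errs with probability at least $2/3-o(1)$ for some $\mathbf r$.

For learning, fix a hypothesis $h$. If it has error at most $1/4$ for both $\mathbf r$ and $\mathbf r'$, the triangle inequality in $L^2$ gives $\|\mathbf r-\mathbf r'\|\le1$. This implies $\|\mathbf r_A\|\|\mathbf r'_A\|\ge\mathbf r^{\mathsf T}\mathbf r'\ge1/2$. By (9), (10) and Markov's inequality applied to the $t$-th power,
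$$\Pr_{\mathbf r}[h\text{ has error at most }1/4]^2\le\Pr\big[\|\mathbf r_A\|\|\mathbf r'_A\|\ge1/2\big]\le2d^{-w/2}.$$
A list of at most $\Lambda$ hypotheses chosen independently of $\mathbf r$ therefore succeeds with probability at most $\sqrt2\,\Lambda d^{-w/4}=o(1)$. □

## 5 PROOF OF THEOREM 1.2

We may use unbounded statistics. If $\mathbb E\psi^2\le V$, then clipping $\psi$ at $\pm2V/\zeta$ changes its mean by at most $\zeta/2$. One query of tolerance $\zeta^2/(4V)$ thus estimates $\mathbb E\psi$ to within $\zeta$.

For $\varepsilon\in(0,1]$, let $\lambda>0$ satisfy $\lambda^2=(2/\varepsilon)\ln(64q^2)$, and put $m=\lceil3\lambda^2\rceil$. For a unit vector $\mathbf v$ define
$$\Phi_{\mathbf v}(\mathbf x)=e^{\lambda\mathbf v^{\mathsf T}\mathbf x-\lambda^2}=\sum_{\ell\ge0}a_\ell h_\ell(\mathbf v^{\mathsf T}\mathbf x),\qquad a_\ell=\frac{e^{-\lambda^2/2}\lambda^\ell}{\sqrt{\ell!}}.$$

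**Lemma 5.1.** *For every Gaussian bag distribution and all unit vectors $\mathbf v,\mathbf v'$,*
$$\langle\Phi_{\mathbf v},\Phi_{\mathbf v'}\rangle=e^{-\lambda^2\|\mathbf v-\mathbf v'\|^2/2},\qquad\|\overline{\Phi_{\mathbf v}}\|_2^2\ge\frac1q,\qquad\Big(\sum_{\ell>m}a_\ell^2\Big)^{1/2}\le a_0\le\frac1{64q^2}.$$

*Proof.* The identity follows from the Gaussian moment generating function. For the second claim, expand the square and discard the cross terms, which are nonnegative. For the third, the $a_\ell^2$ are the probabilities of a Poisson variable of mean $\lambda^2$. Its tail beyond $m$ is at most $e^{(e-1)\lambda^2-m}\le e^{-\lambda^2}=a_0^2$. □

*Proof (of Theorem 1.2(a)).* Consider the statistics $\theta_\alpha=\mathbb E[h_{|\alpha|}(y)\overline{h_\alpha}]$ for $\alpha\ne0$. Their integrands have second moment at most $9^{|\alpha|}$, and they vanish under $P_\emptyset$.

Since the columns are independent, $\langle\overline{h_\alpha},\overline{h_{\alpha'}}\rangle=0$ unless $\alpha$ and $\alpha'$ have the same support. Suppose $\alpha$ is supported on one coordinate or has all entries in $\{0,1\}$. Then no other multi-index has the same support and degree, so under $P_{\mathbf r}$ equation (2) gives
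$$|\theta_\alpha|\ge|\mathbf r^\alpha|\,\|\overline{h_\alpha}\|_2^2.\tag{11}$$

In this proof take $\varepsilon=1$, so that $m=O(\log q)$, and set
$$w=2\big\lceil\log q/\sqrt{\log d}\,\big\rceil,\qquad s=\lceil w(2q)^{2/w}\rceil.$$
Since $q\le d$, we have $\log s=O(\sqrt{\log d})$. Also $d^w\le d^2q^{2\sqrt{\log d}}$.

*Case 1: some coordinate has $r_i^2\ge1/(2s)$.* Apply Lemma 5.1 to the $i$-th standard basis vector. With (1), it gives
$$q^{-1/2}\le2a_0+\sum_{\ell=1}^m\|\overline{h_\ell(x_i)}\|_2.$$
Some $\ell\in[m]$ therefore has $\|\overline{h_\ell(x_i)}\|_2\ge1/(2m\sqrt q)$. By (11), the corresponding statistic has absolute value at least $(2s)^{-m/2}/(4m^2q)=q^{-O(\sqrt{\log d})}$.

*Case 2: every coordinate has $r_i^2<1/(2s)$.* The coordinates with $r_i^2\ge1/(2d)$ carry at least half of $\|\mathbf r\|^2$, so we can choose a set $S$ of $s$ of them. We use a moment argument in the spirit of the bound of Rao [1947] for orthogonal arrays.

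Draw $j,j'\in[q]$ independently and uniformly. Given these, draw independent signs $\sigma_i$, $i\in S$, with means $\mathbb E[x_{j,i}x_{j',i}]\in[-1,1]$. For $A\subseteq S$ with indicator vector $1_A$, independence of the columns gives
$$\mathbb E\prod_{i\in A}\sigma_i=\|\overline{h_{1_A}}\|_2^2.$$
When $j=j'$ all the signs are $+1$. As $w$ is even, $\mathbb E(\sum_i\sigma_i)^w\ge s^w/q$.

Expand this power into $s^w$ products. At most $(ws)^{w/2}\le s^w/(2q)$ of them contain every index an even number of times. Hence some nonempty $A$ with $|A|\le w$ has $\|\overline{h_{1_A}}\|_2^2\ge1/(2q)$. By (11), $|\theta_{1_A}|\ge(2d)^{-w/2}/(2q)$.

Let $\theta_*$ be the smaller of the two lower bounds. The algorithm estimates all of the at most $dm+(d+1)^w$ statistics of these two forms to within $\theta_*/3$. It rejects $P_\emptyset$ if some estimate exceeds $\theta_*/2$ in absolute value. Its complexity is $\mathrm{poly}(d)\,q^{O(\sqrt{\log d})}$. □

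*Proof (of Theorem 1.2(b)).* For unit $\mathbf v$, let
$$\Theta(\mathbf v)=\mathbb E_{P_{\mathbf r}}\big[e^{\lambda y-\lambda^2}\,\overline{\Phi_{\mathbf v}}\big]=\langle\overline{\Phi_{\mathbf r}},\overline{\Phi_{\mathbf v}}\rangle.$$
By Lemma 5.1, $\Theta(\mathbf r)\ge1/q$.

For each of the at most $(d+1)^m$ multi-indices with $|\alpha|\le m$, estimate $\mathbb E[e^{\lambda y-\lambda^2}\overline{h_\alpha}]$ to within $1/(8q(d+1)^m)$. The integrands have second moment at most $e^{2\lambda^2}3^m$, so the complexity is $d^{O(m)}=q^{O((\log d)/\varepsilon)}$.

The Hermite coefficients of $\Phi_{\mathbf v}$ are known and are at most $1$ in absolute value. By Lemma 5.1 and (1), the degrees above $m$ contribute at most $1/(64q^2)$ to $\Theta(\mathbf v)$. We thus obtain a function $\hat\Theta$ within $1/(4q)$ of $\Theta$ on the whole sphere.

Output a maximal subset of $\{\mathbf v:\hat\Theta(\mathbf v)\ge3/(4q)\}$ with pairwise squared distances greater than $\varepsilon$. Since $\hat\Theta(\mathbf r)\ge3/(4q)$, some output vector has $\|\mathbf v-\mathbf r\|^2\le\varepsilon$, and this quantity is its error.

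To bound the size of the list we argue as in the Johnson bound. For any $k$ output vectors $\mathbf v_1,\dots,\mathbf v_k$, Lemma 5.1 and (1) give
$$\frac k{2q}\le\sum_i\Theta(\mathbf v_i)\le\Big\|\sum_i\Phi_{\mathbf v_i}\Big\|_2\le\sqrt{k+\frac{k^2}{64q^2}}.$$
Therefore $k\le64q^2/15\le5q^2$. □

## 6 CONCLUSIONS

Gaussian instances and a uniform primary instance do not by themselves make linear MIR tractable for SQ algorithms. A known, target-independent and very weak dependence inside the bags raises the SQ complexity from polynomial to $q^{\Omega(\sqrt{\log d}/\log\log d)}$, for the bag-sizes in Theorem 1.1. For detection on bags with independent coordinates, this exponent is optimal up to the $\log\log d$ factor.

Two questions remain open. For learning to constant error with a short list, our bounds leave the exponent of $q$ between $\sqrt{\log d}/\log\log d$ and $\log d$. It would also be valuable to extend the lower bound to all efficient algorithms under a standard hardness assumption.
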